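# Exact Learning Curves of Entangling Quantum Perceptrons and a High-Frequency First-Order Transition for Every Universal Gate Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the typical generalization of variational quantum classifiers with noncommuting gates. Each of $N$ random input bits sets the sign of a fixed number of rotations, whose angles are Gaussian weights times $\lambda/\sqrt N$. The generators, the number of qubits, and the fixed gates and noise between rotations are arbitrary. The label takes a fixed number of values and comes from finitely many shots, or from the sign of an anticoncentrated expectation value. For a matched teacher and student and $O(N)$ examples, we prove a replica-symmetric formula with one overlap per input. Away from transitions it gives the Bayes-optimal prediction error. For noisy finite-shot readout, a polynomial-time learner follows the associated state evolution for any fixed number of rounds. We then consider circuits that cycle through a universal gate set on a register of fixed size. At every sufficiently large fixed $\lambda$, the optimal learner jumps from nearly chance level to nearly the teacher's performance. The jump occurs near the load $\ln\lambda/\mathcal I$, where $\mathcal I>0$ is the information carried by one label. For noisy finite-shot readout, message passing stays near chance up to loads ${\rm e}^{c\lambda^2}$.

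## I. Introduction

The output of a parametrized quantum circuit is a trigonometric function of its angles, and high frequencies make the model expressive [1,2]. Their cost in training data is known mainly through uniform bounds [3], which need not describe typical behavior [4].

Benatti *et al.* [5] recently computed a typical learning curve, by the replica method, for a quantum perceptron with commuting gates. At large frequency $\lambda$ they found a first-order transition to generalization at a load close to $\log_2\lambda$. Message passing misses it until the load is of order ${\rm e}^{\lambda^2}/\lambda^4$. Their circuit creates no entanglement and depends on one linear field. They anticipated similar transitions in other Fourier-rich models and left finite-shot readout open.

Here we keep their input distribution and their scaling of the angles, and let the circuit be arbitrary. We prove that:

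1. one replica-symmetric (RS) formula holds for all such circuits, including noisy and data re-uploading ones (Theorem 1);
2. for noisy finite-shot readout, an efficient learner follows the corresponding state evolution (Theorem 2);
3. the first-order transition, its logarithmic location and the exponentially wide message-passing gap occur at high frequency for every universal gate set on a fixed register, under the readout conditions of Theorem 3.

RS formulas have been proved for one linear field [6], for a fixed number of fields (in [7], under an assumption later circumvented [8]), for multi-layer generalized linear models [9], and for finite-rank tensors [10]. A circuit with noncommuting gates has none of these forms. Its label depends on the order of the gates, and its order parameter has $N$ components.

Our proof follows the Hamilton–Jacobi approach of Mourrat and collaborators [9–11], from which we take the use of concentration at contact points. It also uses an adaptively chosen path, as in [12]. Two further steps make the argument independent of dimension. One scalar perturbation controls all $N$ overlaps at once, and an averaging argument along ordered profiles replaces convexity of the potential.

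## II. Model

The input $x\in\{\pm1\}^N$ is basis encoded. A work register of any dimension starts in a fixed state. Input qubit $j$ controls $K$ trainable gates,

$$
U_{jk}=\exp\Bigl(-\frac{{\rm i}\lambda}{2\sqrt N}\,w_{jk}\,\sigma_z^{(j)}\otimes A_{jk}\Bigr),\qquad k=1,\dots,K,\tag{1}
$$

with Hermitian generators satisfying $\|A_{jk}\|\le1$. These gates act once each, in any order, and arbitrary fixed quantum channels may act on the work register between them. The case $K>1$ is data re-uploading. The perceptron of [5] has $K=1$ and all generators equal to $\sigma_y$. We keep $\lambda$, $K$ and the finite label set $\mathcal Y$ fixed as $N\to\infty$.

Write $w_j=(w_{j1},\dots,w_{jK})$ and $x\circ w=(x_jw_j)_{j\le N}$. The label has a law $L(x\circ w)=(L_y(x\circ w))_{y\in\mathcal Y}$. We call $L$ the *channel*. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{NK}$.

A function $G$ is *bandlimited* if, for some $b$ independent of $N$,

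$$
|\partial_{i_1}\cdots\partial_{i_r}G|\le b\,(b/\sqrt N)^r\qquad\text{for all }r\ge0\text{ and all }i_1,\dots,i_r.\tag{2}
$$

A sequence of channels is *regular* if every $L_y$ satisfies (2) and $L_y\ge1/b$. It is *admissible* if for every $\epsilon>0$ there is a regular $L'$ with $\limsup_N\int|L-L'|_1\,{\rm d}\gamma\le\epsilon$.

Appendix A shows that the following readouts of any circuit (1) are admissible.

- Any $\mathcal Y$-valued function of the outcomes of a fixed number of shots. It is regular if the label is replaced by a uniform one with a fixed positive probability.
- The sign of the expectation value $G$ of an observable of norm at most one, provided $\lim_{\epsilon\to0}\limsup_N\gamma(|G|\le\epsilon)=0$.

In both cases, normalizing the weights to the sphere changes the channel by $o(1)$ in $L^1(\gamma)$. Spherical teachers are therefore covered.

## III. Teacher-student setting

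The teacher is $w^*\sim\gamma$. The inputs $X=(x^1,\dots,x^P)$ are independent and uniform, and the labels $Y=(y^1,\dots,y^P)$ are drawn from $L(x^\mu\circ w^*)$. The student knows the circuit and the prior. The load is $\alpha=P/N$, and the evidence is

$$
Z=\mathbb P(Y\mid X)=\int{\rm d}\gamma(w)\prod_{\mu=1}^PL_{y^\mu}(x^\mu\circ w).
$$

For deterministic labels, $Z$ is the Gardner volume.

On a fresh input $x$, the optimal prediction is $\hat p=\mathbb E[L(x\circ w^*)\mid X,Y,x]$. The usual errors have the form $\mathbb E\,u(\hat p)$. The choice $u(p)=1-\max_yp_y$ gives the Bayes classification error, and $u(p)=1-\sum_yp_y^2$ gives the Gibbs error. The Shannon entropy $u=H$, in nats, gives the optimal logarithmic loss.

## IV. Replica-symmetric solution

A *profile* is an array $q=(q_1,\dots,q_N)$ of symmetric $K\times K$ matrices with $0\preceq q_j\preceq I$. Inequalities between arrays hold site by site, and $\langle a,a'\rangle=N^{-1}\sum_j\operatorname{tr}(a_ja_j')$.

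Let $V_j\sim\mathcal N(0,q_j)$ and $\xi_j\sim\mathcal N(0,I-q_j)$ be independent. They represent the known and unknown parts of the angles. Set

$$
\bar L(v;q)=\mathbb E\,L(v+\xi),\qquad R_u(q)=\mathbb E\,u\bigl(\bar L(V;q)\bigr),\qquad\Psi(q)=-R_H(q).
$$

The RS potential and its maximum are

$$
\mathcal F(q;\alpha)=\alpha\Psi(q)-\Lambda(q),\qquad\phi_N(\alpha)=\max_q\mathcal F(q;\alpha),
$$

$$
\Lambda(q)=-\frac1{2N}\sum_j\bigl[\operatorname{tr}q_j+\ln\det(I-q_j)\bigr].\tag{3}
$$

The function $\phi_N$ is convex, with slopes in $[-\ln|\mathcal Y|,0]$. We call a load $\alpha>0$ *smooth* if

$$
\lim_{\rho\downarrow0}\limsup_N\frac{\phi_N(\alpha+\rho)+\phi_N(\alpha-\rho)-2\phi_N(\alpha)}\rho=0 .
$$

If $\phi_N$ converges, as it always does along a subsequence, this excludes only the countably many kinks of the limit.

**Theorem 1 (Exact learning curve).** *Let $L$ be admissible and $A<\infty$.*

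*(a) Uniformly in $P\le AN$, we have $N^{-1}\mathbb E\ln Z=\phi_N(P/N)+o(1)$.*

*(b) Let $P/N\to\alpha$ with $\alpha$ smooth, and let $q^\star$ be any maximizer of $\mathcal F(\cdot\,;\alpha)$. Then $\mathbb E\,u(\hat p)=R_u(q^\star)+o(1)$ for every continuous $u$.*

The sequence of circuits is arbitrary. Hence, for finite-shot readout, the error in (a) is uniform over register sizes, generators and intermediate channels. The function $\Psi$ involves no training data and can be estimated by running the circuit at Gaussian angles.

For the model of [5], $\Psi$ depends only on the mean of the $q_j$. Convexity of $\Lambda$ then selects a constant profile, and (3) reduces to the potential of [5]. We claim no novelty for this single-field case [6].

## V. Results

*Message passing.*—For a regular channel, define the Fisher matrices

$$
J_j(q)=N\,\mathbb E\sum_y\frac{\nabla_j\bar L_y\,\nabla_j\bar L_y^{\mathsf T}}{\bar L_y}(V;q),
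$$

where $\nabla_j$ is the gradient in the $K$ angles of site $j$. State evolution is the recursion

$$
q^0=0,\qquad q_j^{t+1}=I-\bigl(I+\alpha J_j(q^t)\bigr)^{-1}.\tag{4}
$$

The $q^t$ increase to the least fixed point of (4). Every maximizer of $\mathcal F$ is also a fixed point (Appendix B).

**Theorem 2 (Efficient learning).** *Let $L$ be regular, $P\le AN$, $\alpha=P/N$, and let $t$ be fixed. There is a learner that uses $N^{O(t)}$ time and $N^{O(t)}$ runs of the circuit at angles of its choice, and outputs a vector $m$ with the following property. For a fresh example $(x,y)$ and every function $u(p,y)$ continuous in $p$,*

$$
\mathbb E\,u\bigl(\bar L(x\circ m;q^t),y\bigr)=\mathbb E\sum_{y'}\bar L_{y'}(V;q^t)\,u\bigl(\bar L(V;q^t),y'\bigr)+o(1).
$$

*In particular, its logarithmic loss is $-\Psi(q^t)+o(1)$.*

At a smooth load, its excess loss over the optimal learner is thus $\Psi(q^\star)-\Psi(q^t)+o(1)$.

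*First-order transition.*—Take $K=1$ and fix nonzero Hermitian $d\times d$ matrices $A_1,\dots,A_g$ of norm at most one. Suppose that the ${\rm i}A_a$ generate a simple Lie algebra $\mathfrak g$, with compact connected group $\mathsf G$. A *universal* gate set is the case $\mathfrak g=\mathfrak{su}(d)$. An example is given by the operators $\sigma_x^{(i)}$, $\sigma_z^{(i)}$ and $\sigma_z^{(i)}\sigma_z^{(i+1)}$ on a chain of qubits.

Let the circuit cycle through the generators:

$$
U(z)=U_N\cdots U_1,\qquad U_j=\exp\Bigl(-\frac{{\rm i}\lambda z_j}{2\sqrt N}A_{j\bmod g}\Bigr).
$$

The channel is $L(z)=p(U(z))$. Here $p$ maps $\mathsf G$ to probability vectors on $\mathcal Y$ and is continuous outside a Haar-null set. With integrals over Haar measure, put

$$
H_{\max}=H\Bigl(\int p\Bigr),\qquad H_{\min}=\int H(p),\qquad\mathcal I=H_{\max}-H_{\min}.
$$

At large $\lambda$, $H_{\max}$ is the loss of a learner without data and $H_{\min}$ is the loss of the teacher.

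**Theorem 3 (First-order transition).** *Assume $\mathcal I>0$ and let $0<\epsilon<\mathcal I/3$. There is $\lambda_0$ such that the following holds for each fixed $\lambda\ge\lambda_0$.*

*(a) There are loads $\alpha_N$ such that, for every $\rho>0$ and all large $N$, we have $|\alpha_N\mathcal I/\ln\lambda-1|\le\epsilon$ and*

$$
\mathbb E\,H(\hat p)\ge H_{\max}-\epsilon\quad\text{if }P\le(\alpha_N-\rho)N,
$$

$$
\mathbb E\,H(\hat p)\le H_{\min}+\epsilon\quad\text{if }P\ge(\alpha_N+\rho)N.
$$

*(b) Suppose that $p$ is a strictly positive polynomial in the entries of $U$ and $\bar U$, as for noisy finite-shot readout. There is $c>0$, independent of $\lambda$, such that $-\Psi(q^t)\ge H_{\max}-\epsilon$ for all $\alpha\le{\rm e}^{c\lambda^2}$, all $t$, and all large $N$.*

The width $\rho$ is arbitrary at fixed $\lambda$, so (a) is a true discontinuity in the thermodynamic limit.

*Universal thresholds.*—To leading order, the threshold depends on a universal gate set only through $d$ and the readout. For the sign of a nontrivial Pauli expectation value, with a pure initial state, $\mathcal I=\ln2$ and $\alpha_N\simeq\log_2\lambda$. This is the law that [5] found without entanglement.

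For one shot in the computational basis, again with a pure initial state, $\mathcal I=\ln d-\sum_{k=2}^d1/k$. This increases from $0.193$ for one qubit to $0.423$ as $d\to\infty$. Replacing the exact sign by one shot therefore changes the threshold only by a constant factor.

## VI. Discussion

The transition found in [5] does not depend on commuting gates or on a single field. For a universal gate set, uncertainty about the angles depolarizes the predicted state at a rate proportional to $\lambda^2$. A useful student must fix nearly all weights to accuracy $1/\lambda$, which costs $\ln\lambda$ nats per weight, while each label supplies $\mathcal I$ nats.

All our results assume independent unbiased inputs, angles of order $N^{-1/2}$, and a matched model. Theorem 3 also keeps the register size fixed. Its part (b) concerns message passing only, and we do not prove hardness for all efficient algorithms. Removing these restrictions is open.

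---

Throughout the appendices, $C$ denotes a constant that depends only on quantities held fixed. Statements are proved for arbitrary sequences of the objects involved, so the $o(1)$ terms are uniform.

## Appendix A: Bandlimited functions and circuits

Here we collect two properties of functions satisfying (2) and verify admissibility. Polynomials in bandlimited functions are bandlimited, with a larger $b$.

**Proposition 1.** *If $G$ is bandlimited, then for all $v$ and $w$,*

$$
\mathbb E_x\Bigl(\sum_jx_j\,v_j\cdot\nabla_jG(x\circ w)\Bigr)^2\le C\,\frac{|v|^2}N\Bigl(1+\frac{|w|^2}N\Bigr).\tag{A1}
$$

*Consequently, for all $w$ and $w'$,*

$$
\mathbb E_x|G(x\circ w)-G(x\circ w')|^2\le C\,\frac{|w-w'|^2}N\Bigl(1+\frac{|w|^2+|w'|^2}N\Bigr).\tag{A2}
$$

*Proof.* Put $a_j(x)=v_j\cdot\nabla_jG(x\circ w)$. The diagonal terms in (A1) sum to at most $C|v|^2/N$. For $i\ne j$, the term $\mathbb E[x_ix_ja_ia_j]$ is an average of mixed second differences of $a_ia_j$ in $x_i$ and $x_j$. By (2) it is at most $C|v_i||v_j||w_i||w_j|/N^2$ in absolute value. Cauchy–Schwarz gives (A1). Integrating along a segment gives (A2). ∎

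**Proposition 2 (Gaussian equivalence).** *Fix $n$. Let $\omega\in(\mathbb R^n)^N$ be random and independent of $x$, with $\sup_j\mathbb E|\omega_j|^4\le C$. Let $0\preceq Q_j\preceq CI$ be deterministic, and put $\Delta_j=\omega_j\omega_j^{\mathsf T}-Q_j$. Suppose that*

$$
\eta:=\sup_c\mathbb E|\langle c,\Delta\rangle|\to0,\tag{A3}
$$

*where $c$ ranges over deterministic arrays with $\|c_j\|\le1$. Let $G$ be a fixed continuous function of finitely many bandlimited functions. Then*

$$
\mathbb E\,\bigl|\mathbb E_xG(x\circ\omega)-\mathbb E\,G(W)\bigr|\to0,
$$

*where the $W_j\sim\mathcal N(0,Q_j)$ are independent.*

*Proof.* By the Weierstrass theorem we may assume that $G$ is bandlimited. Let $\Phi(Q)=\mathbb E\,G(W)$, as a function of the covariances. Lindeberg's method, replacing the $x_j$ by Gaussians one at a time, gives

$$
\mathbb E_xG(x\circ\omega)=\Phi(Q+\Delta)+O\Bigl(N^{-3/2}\sum_j|\omega_j|^3\Bigr).
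$$

A derivative of $\Phi$ in a covariance entry inserts one half of a second derivative of $G$. Regard $\Delta$ as a vector in $\mathbb R^{Nn^2}$. By (2), Taylor's series along the segment from $Q$ to $Q+\Delta$ converges:

$$
\Phi(Q+\Delta)-\Phi(Q)=\sum_{k\ge1}T_k\cdot\Delta^{\otimes k}.
$$

The tensors $T_k$ are deterministic, with entries at most $b(b^2/2N)^k/k!$ in absolute value.

Let $\sigma$ be the sign of the left side times the indicator of $\{|\Delta|^2\le MN\}$. Let $(\sigma',\Delta')$ be an independent copy of $(\sigma,\Delta)$. Cauchy–Schwarz gives

$$
\bigl|\mathbb E\,\sigma\,T_k\cdot\Delta^{\otimes k}\bigr|\le|T_k|\,\bigl(\mathbb E\,\sigma\sigma'(\Delta\cdot\Delta')^k\bigr)^{1/2}\le\frac{C^k}{k!}M^{(k-1)/2}\bigl(\mathbb E|\langle\Delta,\Delta'\rangle|\bigr)^{1/2}.
$$

Truncate each $\Delta'_j$ at norm $B$, and apply (A3) conditionally on $\Delta'$. This gives $\mathbb E|\langle\Delta,\Delta'\rangle|\le B\eta+C/B$, so this expectation tends to zero. Finally, $\Phi$ is bounded and $\mathbb P(|\Delta|^2>MN)\le C/M$. Let $N\to\infty$ and then $M\to\infty$. ∎

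*Circuits.*—Differentiating the output state in one angle inserts a commutator, which multiplies the trace norm by at most $\lambda/\sqrt N$. Quantum channels contract the trace norm of Hermitian operators. Hence expectation values of observables of norm at most one satisfy (2).

Performing $n_s$ shots amounts to one circuit on $n_s$ copies of the register, with generators of norm at most $n_s$. Finite-shot channels are therefore bandlimited, and mixing in a uniform label makes them regular.

For sign readout, approximate $\operatorname{sgn}$ on $\{\epsilon\le|G|\le1\}$ by a polynomial that maps $[-1,1]$ into $(-1,1)$. This gives a regular approximant.

For $w\sim\gamma$, the vector $x\circ w$ has law $\gamma$ and norm $|w|$. Normalizing $w$ to the sphere moves it by $o(\sqrt N)$ in probability. By (A2), this changes bandlimited functions by $o(1)$ in probability. Under anticoncentration it changes the sign of $G$ with probability $o(1)$.

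## Appendix B: Structure of the reduced potential

Here we show that monotonicity supplies all the convexity that we need.

By Jensen's inequality, $\mathbb E|\bar L-\bar L'|_1\le\int|L-L'|_1{\rm d}\gamma$ at every profile. Thus $R_u$ depends continuously on $L\in L^1(\gamma)$, uniformly in $q$ and $N$. Smooth approximation then shows that $\Psi$ is continuous in $q$, so the maximum in (3) is attained.

**Proposition 3.** *In (a)–(c), let $L$ be regular.*

*(a) The derivative of $\Psi$ in direction $v$ is $\frac12\langle v,J(q)\rangle$, and $0\preceq J\preceq CI$.*

*(b) If $q\preceq q'$, then $J(q)\preceq J(q')$.*

*(c) If $s\mapsto q_s$ is nondecreasing and $s$ is random, then $\mathbb E_s\Psi(q_s)\ge\Psi(\mathbb E_sq_s)$.*

*(d) Let $L$ be admissible and $u$ continuous and convex. If $\langle I,(q-q')_+\rangle\to0$, then $R_u(q')\ge R_u(q)-o(1)$.*

*Proof.* (a) Increasing $q$ adds covariance to $V$ and removes the same covariance from $\xi$. For smooth $u$, the heat equation shows that the terms containing $\nabla u$ cancel. The derivative of $R_u$ in direction $v$ is

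$$
\frac12\sum_j\sum_{y,y'}\mathbb E\bigl[\partial_y\partial_{y'}u(\bar L)\;\nabla_j\bar L_y^{\mathsf T}v_j\nabla_j\bar L_{y'}\bigr].\tag{B1}
$$

Take $u=-H$ and use (2).

(b) Write $V'$ as $V$ plus an independent Gaussian of covariance $q'-q$. Then $(\bar L,\nabla\bar L)(V;q)$ is the conditional mean of $(\bar L,\nabla\bar L)(V';q')$ given $V$. Apply Jensen's inequality to the convex function $(a,p)\mapsto a^2/p$.

(c) Put $\tilde q=\mathbb E_sq_s$ and $q_s^\tau=\tilde q+\tau(q_s-\tilde q)$. With $s'$ an independent copy of $s$, part (a) gives

$$
\mathbb E_s\Psi(q_s)-\Psi(\tilde q)=\frac14\int_0^1\mathbb E_{s,s'}\bigl\langle J(q_s^\tau)-J(q_{s'}^\tau),\,q_s-q_{s'}\bigr\rangle\,{\rm d}\tau.
$$

By (b), the two arrays in the pairing are both positive semidefinite or both negative semidefinite. The integrand is therefore nonnegative.

(d) For regular $L$ and smooth convex $u$, (B1) is the pairing of $v$ with a bounded positive semidefinite array. Hence $R_u(q')-R_u(q)\ge-C\langle I,(q-q')_+\rangle$. Now approximate $L$ and $u$. ∎

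We shall use twice the following fact.

$(\ast)$ *If $M\succeq0$, $a\succeq0$, $\operatorname{tr}(Ma)=0$, and $v^{\mathsf T}Mv\le0$ for all $v\in\ker a$, then $M=0$.*

Indeed, the trace condition forces $M$ to be supported on $\ker a$.

At a maximizer $q$ of $\mathcal F$, put $M_j=(I-q_j)^{-1}-I-\alpha J_j(q)$. The first-order conditions are $M_j\succeq0$ and $\operatorname{tr}(M_jq_j)=0$. On $\ker q_j$, the quadratic form of $M_j$ is that of $-\alpha J_j$. By $(\ast)$, $M_j=0$, so $q$ is a fixed point of (4). The map (4) is monotone by (b), so its iterates from zero increase to the least fixed point.

## Appendix C: Side information and concentration

Here we add Gaussian side information and show that, where the overlap varies slowly, it determines the predictions.

Let $h$ be an array of positive semidefinite matrices. In addition to $k\le AN$ examples, reveal $S_j=h_jw_j^*+h_j^{1/2}g_j$, with independent standard Gaussian vectors $g_j$. Call all these data $D$, and set

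$$
Z(k,h)=\int{\rm d}\gamma(w)\,{\rm e}^{\sum_j(S_j\cdot w_j-\frac12w_j^{\mathsf T}h_jw_j)}\prod_{\mu\le k}L_{y^\mu}(x^\mu\circ w),\qquad f(k,h)=\frac1N\mathbb E\ln Z(k,h).
$$

Then $\ln Z(k,h)=\ln Z(0,h)+\ell$, where $\ell=\ln\mathbb P(Y\mid X,S)\le0$. A Gaussian integral gives

$$
f(0,h)=\psi(h):=\frac1{2N}\sum_j\bigl[\operatorname{tr}h_j-\ln\det(I+h_j)\bigr].
$$

Maximizing the concave function $\frac12\langle h,q\rangle-\psi(h)$ over $h$ shows that

$$
\psi(h)\ge\tfrac12\langle h,q\rangle-\Lambda(q).\tag{C1}
$$

Let $m=\mathbb E[w^*\mid D]$, and let $\hat p$ now denote the prediction based on $D$. Define

$$
q_j(k,h)=\mathbb E\,m_jm_j^{\mathsf T},\qquad e(k,h)=-\mathbb E\,H(\hat p)=N\bigl[f(k+1,h)-f(k,h)\bigr].
$$

By Jensen's inequality, both are nondecreasing in $k$ and in $h$. They are also continuous in $h$.

For $c\succeq0$, continue the observation by ${\rm d}S_j=c_jw_j^*{\rm d}s+c_j^{1/2}{\rm d}B_j$, with $B$ a Brownian motion. This raises $h$ to $h+sc$. Write $m_s$ for the posterior mean at time $s$. Itô's formula gives the classical likelihood-ratio identity [13],

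$$
\ln Z(k,h+\delta c)-\ln Z(k,h)=\frac12\int_0^\delta m_s^{\mathsf T}c\,m_s\,{\rm d}s+M_\delta.\tag{C2}
$$

Here $M$ is a martingale with quadratic variation $\int m_s^{\mathsf T}c\,m_s\,{\rm d}s$. In particular,

$$
f(k,h+c)-f(k,h)=\frac12\int_0^1\langle c,q(k,h+sc)\rangle\,{\rm d}s.\tag{C3}
$$

**Proposition 4.** *For admissible $L$, there is a sequence $\epsilon_N\to0$ with $\epsilon_N\ge N^{-1/2}$ such that $\mathbb E|\ell-\mathbb E\ell|\le N\epsilon_N$ for all $k\le AN$ and all $h$.*

*Proof.* First let $L$ be regular. Given $S$, the teacher is Gaussian with mean $a=(I+h)^{-1}S$ and a deterministic covariance. We may thus regard $\ell$ as a function of $a$ and the examples. Removing one example changes $\ell$ by at most $\ln b$. The examples are independent given $(w^*,a)$, so the Efron–Stein inequality gives $\operatorname{Var}(\ell\mid w^*,a)\le CN$.

Let $\bar\ell(w^*,a)=\mathbb E[\ell\mid w^*,a]$, and let $s_\mu=\nabla_w\ln L_{y^\mu}(x^\mu\circ w)|_{w=w^*}$. Given $w^*$, the scores $s_\mu$ are independent and centered, with $|s_\mu|\le C$. Since $\nabla_a\ell=\mathbb E[\sum_\mu s_\mu\mid D]$, we get $\mathbb E|\nabla_a\bar\ell|^2\le CN$.

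Let $\ell_{-\mu}$ be $\ell$ with example $\mu$ removed. Then

$$
v\cdot\nabla_{w^*}\bar\ell=\sum_\mu\mathbb E\bigl[(\ell-\ell_{-\mu})\,v\cdot s_\mu\mid w^*,a\bigr].
$$

By (A1), this is at most $C|v|(N+|w^*|^2)^{1/2}$. Hence $\mathbb E|\nabla_{w^*}\bar\ell|^2\le CN$. The Gaussian vector $(w^*,a)$ has covariance of norm at most $2$, so the Poincaré inequality gives $\operatorname{Var}\bar\ell\le CN$.

For admissible $L$, couple its labels with those of a regular $L'$ so that each pair differs with probability at most $\epsilon$. Both $\ell$ and $\ell'$ exceed $\ln\mathbb P(Y,Y'\mid X,S)$. By Fano's inequality, each excess has mean at most $k\epsilon'$, where $\epsilon'\to0$ as $\epsilon\to0$. Therefore

$$
\mathbb E|\ell-\ell'|\le2k\epsilon',\tag{C4}
$$

and the claim follows. ∎

From now on, $\delta=\epsilon_N^{1/2}$ and $\theta=\epsilon_N^{1/4}$. Define

$$
\eta(k,h)=\langle I,\,q(k,h+\delta I)-q(k,h)\rangle .
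$$

**Proposition 5.** *Let $L$ be admissible and suppose that $\eta(k,h)\to0$. Then $\mathbb E\,u(\hat p)=R_u(q(k,h))+o(1)$ for every continuous $u$. In particular, $e(k,h)=\Psi(q(k,h))+o(1)$.*

*Proof.* Write $q=q(k,h)$ and $\eta=\eta(k,h)$.

*Fluctuations of the posterior mean.* Let $0\preceq c\preceq I$. For $s\le\delta$, the martingale property and monotonicity give $\mathbb E|m_s-m_0|^2\le N\eta$. The right side of (C2) is therefore $\frac\delta2m^{\mathsf T}cm$, up to an error $C(\delta N\sqrt\eta+\sqrt N)$ in $L^1$.

The left side of (C2) is the increment of $\ell$ plus the increment of $\ln Z(0,\cdot)$. The latter is a sum of $N$ independent terms. Each has bounded variance, by (C2) for one site and $k=0$. Proposition 4 now gives

$$
\mathbb E\,\bigl|N^{-1}m^{\mathsf T}cm-\langle c,q\rangle\bigr|\le C\bigl(\sqrt\eta+\epsilon_N/\delta\bigr)\to0 .
$$

By linearity this extends to all arrays with $\|c_j\|\le1$.

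*Fluctuations of posterior samples.* Let $\sigma_1$ be the largest eigenvalue of the posterior covariance. After an additional observation of precision $\delta I$, the expected variance along its eigenvector is at most $1/\delta$. The total expected variance drops by $N\eta$, and the expected drop is nonnegative in every direction. Hence $\mathbb E\sigma_1\le N\eta+1/\delta=o(N)$.

Let $w^1,w^2$ be independent posterior samples. Given $D$, the quantity $(w^1)^{\mathsf T}cw^2$ has mean $m^{\mathsf T}cm$ and variance at most $2\sigma_1\mathbb E[|w^*|^2\mid D]$. By Cauchy–Schwarz, $N^{-1}(w^1)^{\mathsf T}cw^2-\langle c,q\rangle\to0$ in $L^1$.

*Predictions.* Each posterior sample has unconditional law $\gamma$. Thus, for $r$ samples, $\omega_j=(w_j^1,\dots,w_j^r)$ satisfies (A3), where $Q_j$ has diagonal blocks $I$ and off-diagonal blocks $q_j$. Apply Proposition 2 to $G=\prod_aL_{y_a}(z^a)$. It gives

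$$
\mathbb E\prod_{a=1}^r\hat p_{y_a}=\mathbb E\prod_{a=1}^r\bar L_{y_a}(V;q)+o(1).
$$

If $L$ is not regular, first replace it inside $G$ by a regular approximant. This changes each side by at most $r\epsilon+o(1)$. The Weierstrass theorem extends the identity from monomials to continuous $u$. ∎

## Appendix D: Proof of the replica-symmetric formula

### 1. Lower bound

We prove that, uniformly in the array $h^0\succeq0$ and the profile $q^\circ$,

$$
f(P,h^0)\ge\mathcal F(q^\circ;P/N)+\tfrac12\langle h^0,q^\circ\rangle-o(1).\tag{D1}
$$

By (C4) and the continuity of $\Psi$ in $L$, we may assume that $L$ is regular.

Let $\tilde f$ and $\tilde q$ be the averages of $f(k,h+sI)$ and $q(k,h+sI)$ over $s\in[0,\theta]$. Then $0\le\tilde f-f\le K\theta/2$. By monotonicity, the average of $\eta(k,h+sI)$ is at most $K\delta/\theta=o(1)$. Proposition 5 therefore applies to all but a vanishing fraction of the values of $s$. Combining it with Proposition 3(c), we obtain at every $(k,h)$

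$$
N\bigl[\tilde f(k+1,h)-\tilde f(k,h)\bigr]\ge\Psi(\tilde q(k,h))-o(1).\tag{D2}
$$

Write $\tilde q=\tilde q(k,h)$ and choose

$$
r=\int_0^1J\bigl(q^\circ+\tau(\tilde q-q^\circ)\bigr)\,{\rm d}\tau .
$$

Then $0\preceq r\preceq CI$ and $\Psi(\tilde q)=\Psi(q^\circ)+\frac12\langle r,\tilde q-q^\circ\rangle$.

The averaging also gives $\langle I,\tilde q(k,h+CI/N)-\tilde q\rangle\le KC/(N\theta)$. Hence, by (C3) and monotonicity,

$$
N\bigl[\tilde f(k,h+r/N)-\tilde f(k,h)\bigr]\le\tfrac12\langle r,\tilde q\rangle+o(1).
$$

Subtracting this from (D2) gives

$$
\tilde f(k+1,h)\ge\tilde f(k,h+r/N)+\frac1N\Bigl[\Psi(q^\circ)-\tfrac12\langle r,q^\circ\rangle-o(1)\Bigr].
$$

Start at $(P,h^0)$ and iterate down to zero examples. Let $h^1$ be the sum of the increments $r/N$. We find

$$
f(P,h^0)\ge\psi(h^0+h^1)+\frac PN\Psi(q^\circ)-\tfrac12\langle h^1,q^\circ\rangle-o(1).
$$

Inequality (C1) now yields (D1).

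### 2. Upper bound

Let $L$ be admissible. Put $n=\lceil\theta N\rceil$ and $\tau_k=1-k/(P+n)$, so that $\tau_k\ge\theta/C$ for $k\le P$. Define

$$
\Gamma_\tau(h)=\tau\,\psi(h/\tau),\qquad G_k=\sup_{h\succeq0}\bigl[f(k,h)-\Gamma_{\tau_k}(h)\bigr].
$$

Then $G_0=0$ and $f(P,0)\le G_P$.

Write $q^h=h(\tau I+h)^{-1}$. Direct differentiation shows that the derivative of $\Gamma_\tau$ in direction $v$ is $\frac12\langle v,q^h\rangle$, and that $\partial_\tau\Gamma_\tau=-\Lambda(q^h)$. The second derivatives in $\tau$ and in the direction $I$ both lie in $[0,K/2\tau]$.

Fix $1\le k\le P$ and let $\tau=\tau_k<1$. We have $f\le\psi$, and $\psi-\Gamma_\tau\to-\infty$ as $h\to\infty$. The supremum $G_k$ is thus attained at some $h$. Put $q=q(k,h)$.

By (C3), variations in positive directions give $q\preceq q^h$, and rescaling $h$ gives $\langle h,q^h-q\rangle=0$. Since $q_j^h$ vanishes on $\ker h_j$, fact $(\ast)$ yields $q=q^h$.

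Maximality, (C3) and monotonicity now give

$$
\delta\langle I,q\rangle+\frac\delta2\eta(k,h)\le f(k,h+2\delta I)-f(k,h)\le\Gamma_\tau(h+2\delta I)-\Gamma_\tau(h)\le\delta\langle I,q\rangle+\frac{K\delta^2}\tau .
$$

Thus $\eta(k,h)\le C\delta/\theta\to0$. By Proposition 5, $e(k-1,h)\le e(k,h)=\Psi(q)+o(1)$.

Use the same $h$ as a trial point in $G_{k-1}$, and expand $\Gamma$ in $\tau$. Since $\tau(P+n)\ge n$,

$$
G_k-G_{k-1}\le\frac{\Psi(q)+o(1)}N-\frac{\Lambda(q)}{P+n}+\frac K{4n(P+n)}\le\frac{\phi_N((P+n)/N)}{P+n}+\frac{o(1)}N+\frac K{4n(P+n)} .
$$

Sum over $k$. Because $\phi_N$ is Lipschitz, $\phi_N(0)=0$ and $n=o(N)$, we obtain $f(P,0)\le\phi_N(P/N)+o(1)$. Together with (D1), this proves Theorem 1(a). ∎

### 3. Predictions

The two bounds give a sequence $\epsilon'_N\to0$ such that, for all $v\succeq0$,

$$
f(P,v)-f(P,0)\ge\tfrac12\langle v,q^\star\rangle-\epsilon_N'.
$$

Let $\theta'=\max(\theta,\sqrt{\epsilon_N'})$. By averaging, there is $s\in[\theta',2\theta']$ with $\eta(P,sI)\le K\delta/\theta'$. Put $q=q(P,sI)$.

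Take $v_j$ to be $s$ times the projector onto the positive part of $q_j^\star-q_j$. Since $v\preceq sI$, (C3) gives $f(P,v)-f(P,0)\le\frac12\langle v,q\rangle$. Therefore

$$
\langle I,(q^\star-q)_+\rangle\le2\epsilon_N'/s\to0 .
$$

It suffices to treat polynomial $u$. Choose $B$ such that both functions $-BH\pm u$ are convex on the simplex. Proposition 3(d), applied to them, gives

$$
|R_u(q)-R_u(q^\star)|\le B\bigl[\Psi(q)-\Psi(q^\star)\bigr]+o(1).
$$

Jensen's inequality for the same two functions shows that revealing $S$ changes $\mathbb E\,u(\hat p)$ by at most $B[e(P,sI)-e(P,0)]$. Proposition 5 applies at $(P,sI)$. Altogether, for the prediction without side information,

$$
|\mathbb E\,u(\hat p)-R_u(q^\star)|\le B\bigl[2e(P,sI)-e(P,0)-\Psi(q^\star)\bigr]+o(1).
$$

Both $f(k,0)$ and $f(k,sI)$ are convex in $k$ and within $o(1)$ of $\phi_N(k/N)$. Moreover, $\Psi(q^\star)$ is a subgradient of $\phi_N$ at $\alpha$. Hence $e(P,0)$, $e(P,sI)$ and $\Psi(q^\star)$ all lie, up to $o(1)$, between the secant slopes of $\phi_N$ on $[\alpha-\rho,\alpha]$ and $[\alpha,\alpha+\rho]$. At a smooth load, the gap between these slopes vanishes as $N\to\infty$ and then $\rho\to0$. This proves Theorem 1(b). ∎

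## Appendix E: Message passing

Here we prove Theorem 2. The learner is a self-avoiding form of the cavity equations [14]. Related tree expansions and self-avoiding estimators appear in [15].

Let $\mathcal B$ be a set of excluded examples and $\mathcal C$ a set of excluded sites. Put $m^0=0$ and $m_j^{t+1}(\mathcal B,\mathcal C)=0$ for $j\in\mathcal C$. For $j\notin\mathcal C$, set

$$
m_j^{t+1}(\mathcal B,\mathcal C)=(I-q_j^{t+1})\sum_{\mu\notin\mathcal B}x_j^\mu\,g_{\mu j},
$$

$$
g_{\mu j}=\nabla_j\ln\bar L_{y^\mu}\bigl(x^\mu\circ m^t(\mathcal B\cup\{\mu\},\mathcal C\cup\{j\});\,q^t\bigr).
$$

The vector $m^t(\mathcal B,\mathcal C)$ uses no example in $\mathcal B$ and no input coordinate in $\mathcal C$. The output is $m=m^t(\emptyset,\emptyset)$.

The recursion has $N^{O(t)}$ nodes. Each of $\bar L$, $\nabla\bar L$ and $J$ can be estimated to inverse-polynomial accuracy by running the circuit at Gaussian angles and taking finite differences. Denominators are at least $1/b$, and each of the $t$ levels amplifies errors by at most a polynomial factor. It therefore suffices to analyze the exact recursion.

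We prove three claims by induction on $t$, uniformly over excluded sets of any fixed size.

1. Every moment of $m_j^t$ is bounded, uniformly in $j$ and $N$.
2. Excluding finitely many further examples, or sites other than $j$, changes $m_j^t$ by $o(1)$ in $L^2$.
3. The vectors $\omega_j=(m_j^t,w_j^*)$ satisfy (A3) with $Q_j=\begin{pmatrix}q_j^t&q_j^t\\q_j^t&I\end{pmatrix}$.

They hold at $t=0$. Assume them at $t$.

Fix $j$. Let $\mathcal G_j$ be generated by $w^*$, all labels, and all input coordinates other than $j$. The $g_{\mu j}$ are $\mathcal G_j$-measurable and of size $O(N^{-1/2})$. Given $\mathcal G_j$, the bits $x_j^\mu$ are independent. By Bayes' rule and Taylor's theorem, their means satisfy

$$
\beta_\mu=a_{\mu j}\cdot w_j^*+O\Bigl(\frac{1+|w_j^*|^3}N\Bigr),\qquad|\beta_\mu|\le\frac{C|w_j^*|}{\sqrt N}.\tag{E1}
$$

Here $a_{\mu j}$ is $\nabla_j\ln L_{y^\mu}$ evaluated at $x^\mu\circ w^*$ with site $j$ set to zero. Claim 1 at $t+1$ follows, because $m_j^{t+1}$ has conditional mean $O(|w_j^*|)$ and sub-Gaussian conditional fluctuations.

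*Stability.* Let primes denote quantities computed with larger excluded sets. The two message vectors entering $g_{\mu j}$ and $g'_{\mu j}$ are independent of $x^\mu$. By claims 1 and 2, their squared distance has mean $o(N)$. Apply (A2) to $\bar L_y$ and $\sqrt N\nabla_j\bar L_y$ for each $y$. By boundedness,

$$
N\,\mathbb E|g_{\mu j}-g_{\mu j}'|^2\to0.\tag{E2}
$$

By (E1), the conditional second moment of the change in $m_j^{t+1}$ is at most

$$
C(1+|w_j^*|^2)\sum_\mu|g_{\mu j}-g_{\mu j}'|^2+O(1/N).
$$

The sum is bounded and has mean $o(1)$. This proves claim 2 at $t+1$.

*Sums over examples.* Let $\zeta_\mu$ be an entry of $Ng_{\mu j}g_{\mu j}^{\mathsf T}-J_j(q^t)$ or of $Ng_{\mu j}a_{\mu j}^{\mathsf T}-J_j(q^t)$. Condition on $w^*$ and on the examples other than $\mu$. Restoring site $j$ in $a_{\mu j}$ changes $\zeta_\mu$ by $o(1)$ in $L^2$. The conditional mean is then the average over $x^\mu$ of a continuous function of bandlimited functions of $(x^\mu\circ m^t,x^\mu\circ w^*)$.

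By claim 3 and Proposition 2, we may replace these arguments by $(V,V+\xi)$. Averaging over $\xi$ turns $L_y$ into $\bar L_y$ and $\nabla_jL_y$ into $\nabla_j\bar L_y$. Both products then have mean $J_j(q^t)$. So the conditional mean of $\zeta_\mu$ tends to zero in $L^1$.

For $\nu\ne\mu$, (E2) lets us compute $\zeta_\nu$ with example $\mu$ excluded, at a cost $o(1)$ in $L^2$. Hence $\mathbb E\,\zeta_\mu\zeta_\nu\to0$. It follows that, in $L^2$,

$$
\sum_\mu g_{\mu j}g_{\mu j}^{\mathsf T}=\alpha J_j(q^t)+o(1),\qquad\sum_\mu g_{\mu j}a_{\mu j}^{\mathsf T}=\alpha J_j(q^t)+o(1).
$$

Write $q_j=q_j^{t+1}$. By (4), $(I-q_j)\,\alpha J_j(q^t)=q_j$. With (E1), this gives

$$
\mathbb E[m_j^{t+1}\mid\mathcal G_j]=q_jw_j^*+o(1),\qquad\operatorname{Cov}(m_j^{t+1}\mid\mathcal G_j)=q_j-q_j^2+o(1).\tag{E3}
$$

*Sums over sites.* Now let $\omega_j=(m_j^{t+1},w_j^*)$, and fix $c$ with $\|c_j\|\le1$. By (E3), the conditional mean of $\omega_j^{\mathsf T}c_j\omega_j$ is $\Theta_j(w_j^*)+o(1)$ in $L^2$. Here $\Theta_j$ is a quadratic polynomial with mean $\operatorname{tr}(c_jQ_j)$.

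Put $\chi_j=\omega_j^{\mathsf T}c_j\omega_j-\Theta_j(w_j^*)$. For $i\ne j$, claims 1 and 2 let us compute $\chi_i$ with site $j$ excluded, at a cost $o(1)$ in $L^2$. This makes it $\mathcal G_j$-measurable, so $\mathbb E\,\chi_i\chi_j\to0$. The average of the $\chi_j$ therefore vanishes in $L^2$. The law of large numbers for the independent $\Theta_j(w_j^*)$ gives claim 3 at $t+1$.

Finally, apply Proposition 2 to $G(z,z')=\sum_yL_y(z')\,u(\bar L(z;q^t),y)$. This proves Theorem 2. ∎

## Appendix F: Universal gate sets

Here we prove Theorem 3. Computing second moments through representations of the dynamical Lie algebra is familiar from the theory of barren plateaus [16]. We need a version for two partly correlated copies of the circuit. Write $\bar q=N^{-1}\sum_jq_j$.

**Proposition 6 (Depolarization).** *Let $\pi$ be a finite-dimensional real orthogonal representation of $\mathsf G$ with no trivial component, and let $\xi'$ be an independent copy of $\xi$. There is $c>0$ such that, for every $\lambda$, all large $N$ and all profiles,*

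$$
\bigl\|\mathbb E\,\pi(U(V+\xi))\otimes\pi(U(V+\xi'))\bigr\|\le2\,{\rm e}^{-c\lambda^2(1-\bar q)}.
$$

*Proof.* Let $X_a=\pi(-{\rm i}A_a/2)$, which is skew-symmetric. Define

$$
D_a=-(X_a\otimes I+I\otimes X_a)^2,\qquad E_a=-(X_a^2\otimes I+I\otimes X_a^2).
$$

Then $0\preceq D_a\preceq2E_a$. The expectation is an ordered product over the gates. With $a=j\bmod g$, gate $j$ contributes $\exp(-\lambda^2B_j/2N)$, where

$$
B_j=q_jD_a+(1-q_j)E_a\succeq\tfrac14D_a+\tfrac12(1-q_j)E_a .
$$

We claim that $\sum_aD_a+E_{a_0}$ is positive definite for each $a_0$. Identify a vector in its kernel with a matrix $T$. Then $T$ commutes with every $X_a$, and $X_{a_0}T=0$. The range of $T$ is an invariant subspace annihilated by $X_{a_0}$. The elements of $\mathfrak g$ that annihilate it form a nonzero ideal, which is all of $\mathfrak g$ by simplicity. Since $\pi$ has no trivial component, $T=0$.

Over a block of $g$ consecutive gates, it follows that $\sum_jB_j\succeq2c\sum_j(1-q_j)\,I$ for some $c>0$. The product over the block thus has norm at most

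$$
1-\frac{c\lambda^2}N\sum_j(1-q_j)+O(\lambda^4/N^2).
$$

Multiply over the blocks. An incomplete last block is a contraction. ∎

Suppose that $p$ is a polynomial. Then $p_y-\int p_y$ is a matrix coefficient of such a representation, so

$$
\mathbb E\Bigl|\bar L(V;q)-\int p\Bigr|^2\le C\,{\rm e}^{-c\lambda^2(1-\bar q)},\qquad\mathbb E|\nabla_j\bar L_y(V;q)|^2\le\frac{C\lambda^2}N\,{\rm e}^{-c\lambda^2(1-\bar q)}.\tag{F1}
$$

For the second bound, differentiation inserts $(\lambda^2/N)X_a\otimes X_a$ and affects only one block. In this appendix, constants do not depend on $\lambda$.

*General readouts.*—For $z\sim\gamma$ and every representation, $\mathbb E\,\pi(U(z))\to\exp\bigl(\frac{\lambda^2}{2g}\sum_aX_a^2\bigr)$. Hence $U(z)$ converges in law to a diffusion on $\mathsf G$, with generator $\frac12\sum_aX_a^2$, at time $\lambda^2/g$.

By Hörmander's theorem [17], a sum of squares of vector fields that generate the Lie algebra has a smooth heat kernel. The limiting law therefore has a density. It tends weakly to Haar measure as $\lambda\to\infty$, since $\sum_aX_a^2$ is negative definite on nontrivial irreducible representations.

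Strictly positive polynomial readouts $p'$ give regular channels, and they approximate $p$ in $L^1$ of any probability measure on $\mathsf G$. The function $|p-p'|_1$ is bounded and continuous almost everywhere, so its mean passes to these weak limits. This has two consequences. The channel $L$ is admissible at each $\lambda$. Also, for any prescribed accuracy, a single $p'$ approximates $L$ in $L^1(\gamma)$ for all large $\lambda$ and then all large $N$.

Fix a small $\kappa>0$. There are then $s_0,s_1>0$ such that the following hold for all large $\lambda$ and then all large $N$.

1. Every profile has $H_{\min}-\kappa\le-\Psi(q)\le H_{\max}+\kappa$.
2. If $\lambda^2(1-\bar q)\ge s_1$, then $-\Psi(q)\ge H_{\max}-\kappa$.
3. The constant profile $q^+_j=1-s_0/\lambda^2$ has $-\Psi(q^+)\le H_{\min}+\kappa$.

Property 1 follows from concavity of $H$ and convergence to Haar measure. Property 2 follows from (F1) for $p'$. For property 3, the channel $L'=p'(U)$ has $|\nabla L'_y|\le C\lambda$. The Gaussian Poincaré inequality gives $\mathbb E|L'(V+\xi)-\bar L'(V;q^+)|^2\le Cs_0$, and we take $s_0$ small.

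*Proof of Theorem 3(a).* Jensen's inequality gives $\Lambda(q)\ge-\frac12-\frac12\ln(1-\bar q)$. Also $\Lambda(q^+)\le\ln\lambda+C$.

Call a maximizer $q$ of $\mathcal F(\cdot\,;\alpha)$ *weak* if $-\Psi(q)\ge H_{\max}-\kappa$, and *strong* otherwise.

A strong maximizer has $\Lambda(q)\ge\ln\lambda-C$, by property 2. Comparing it with the zero profile and with $q^+$ gives

$$
\alpha(\mathcal I+2\kappa)\ge\ln\lambda-C,\qquad\alpha\bigl(-\Psi(q)-H_{\min}-\kappa\bigr)\le2C .
$$

For large $\lambda$, every strong maximizer thus has $-\Psi(q)\le H_{\min}+2\kappa$. Comparing a weak maximizer with $q^+$ gives

$$
\alpha(\mathcal I-2\kappa)\le\ln\lambda+C .
$$

The value of $\Psi$ at a maximizer is a subgradient of the convex function $\phi_N$, so it is nondecreasing in $\alpha$. There is therefore a load $\alpha_N$ below which all maximizers are weak and above which all are strong. It satisfies

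$$
\frac{\ln\lambda-C}{\mathcal I+2\kappa}\le\alpha_N\le\frac{\ln\lambda+C}{\mathcal I-2\kappa}.
$$

The slope of $\phi_N$ is at most $-H_{\max}+\kappa$ below $\alpha_N$, and at least $-H_{\min}-2\kappa$ above it. Now $-\mathbb E\,H(\hat p)=e(P,0)$ is $N$ times the increment of the convex sequence $f(P,0)$. Compare it with the secant slopes on $[\alpha_N-\rho,\alpha_N]$ and $[\alpha_N,\alpha_N+\rho]$, and use Theorem 1(a). Taking $\kappa$ small proves (a). ∎

*Proof of Theorem 3(b).* Since $p$ is bounded below, (F1) gives $J_j(q)\le C\lambda^2{\rm e}^{-c\lambda^2(1-\bar q)}$. Let $\alpha\le{\rm e}^{c\lambda^2/4}$ and suppose that $\bar q^t\le1/2$. For large $\lambda$, (4) gives

$$
q_j^{t+1}\le\alpha J_j(q^t)\le C\lambda^2{\rm e}^{-c\lambda^2/4}\le\tfrac12 .
$$

By induction, $\bar q^t\le1/2$ for all $t$. Property 2 proves the claim, after renaming $c/4$ as $c$. ∎
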